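# Tight Round Bounds for Massively Parallel k-Center Clustering and Diversity Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two kinds of algorithms with Õ(mk) communication are known for k-center clustering and k-diversity maximization on n points held by m machines. Coreset algorithms reach factor 4 after one exchange of messages. The algorithms of Haqi and Zarrabi-Zadeh reach 2 + ε in O(1/γ) rounds, where m = n^γ. We ask what lies in between, and show that in general metrics nothing does. Let k = n^β, and let the machines broadcast Õ(mk) bits per round. Unless NP = RP, the best polynomial-time factor is exactly 4 for every number of rounds below ⌈(1−β)/γ⌉, while that many rounds give 2 + ε. Unconditionally, the same number of rounds is needed for any factor below 3, and for finding a k-bounded maximal independent set.

Euclidean space behaves differently. There we obtain factor 2 + ε deterministically in O(1/ε²) rounds, with communication independent of both n and the dimension. A single round already gives a factor below 3 for both problems.

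**Keywords:** k-center clustering, diversity maximization, maximal independent set, round complexity, composable coresets.

## 1 INTRODUCTION

Let V be a set of at most n points in a metric space. The *k-center* problem asks for k points of V that cover V with the smallest radius. The *k-diversity* problem asks for k points of V whose closest pair is as far apart as possible. The farthest-point algorithm GMM approximates both within a factor of 2, and doing better is NP-hard [18, 29].

In the massively parallel computation (MPC) model, V is split among m machines. If every machine sends the output of GMM to a central machine, factor 4 follows for both problems [20, 27]. Haqi and Zarrabi-Zadeh [20] obtained 2 + ε with essentially the same Õ(mk) communication per machine, by computing k-bounded maximal independent sets (MIS) in threshold graphs.

Their algorithm assumes m = n^γ and takes O(1/γ) rounds. On a given cluster, its round count therefore grows with the data, while that of the coreset algorithms does not. *Is this growth necessary, and what factor can be reached with fewer rounds?*

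### 1.1 Our Contribution

We count rounds in the broadcast model of Section 2, in which a coreset algorithm takes one round.

- **An unconditional bound.** In R rounds, finding a k-bounded MIS, or beating factor 3 for either problem, requires k(n/k)^{1/R}/R^{O(1)} bits per round (Theorem 9). The exponent 1/R is tight. In particular, the O(1/γ) MPC rounds of [20] are optimal for their communication.
- **A jump from 4 to 2.** For polynomial-time algorithms, the same exponent governs every factor below 4, unless NP = RP (Theorem 10). With Õ(mk) communication, the rounds after the first bring no improvement until round ⌈log(n/k)/log m⌉, when the factor drops to 2 + ε (Corollary 11). The k-supplier problem has a similar jump from 5 to 3 (Theorem 16).
- **No dependence on n in Euclidean space.** In any dimension, O(1/ε²) deterministic rounds give factor 2 + ε, with (k/ε)^{O(1/ε⁴)} points sent by each machine (Theorem 14). One round gives √6 + ε for k-diversity and 2√2 + ε for k-center. The latter improves to √5 + ε if centers may be placed anywhere (Theorem 15).

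The lower bounds allow arbitrary messages and randomization, and the metric space is known to all machines. They concern communication far below the input size, and do not restrict algorithms that move all of their data.

### 1.2 Related Work

The closest lower bounds we know are for one round, and for algorithms that send subsets of their input. Chiplunkar et al. [17] proved factor 4 for k-center in that setting, and Aghamolaei et al. [2] proved factor 3 for composable diversity coresets. Chen et al. [16] showed that any approximation to k-center needs Ω(mk) bits of message passing. The preprint [3] states a three-round 2-approximation with O(mk²) communication. That statement is incompatible with Theorem 9 when n is large.

For general metrics, the matching upper bound is not new. It is the sample-and-prune method of Kumar et al. [25], which Im and Moseley [23] applied to k-center. The k-bounded MIS also appears in work on dynamic clustering [11].

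Round–communication trade-offs are known for matching [4], coverage [8], linear programming [7], and MIS with one player per vertex [9]. Our instance builds on tree pointer jumping (see, e.g., [15]). The added difficulty is to hide the pointers inside a fixed metric space, where the triangle inequality tends to reveal them. We use Shamir's secret sharing [30], and exclude short cycles by a Sidon condition, as in constructions of hypergraphs of girth five [26].

In doubling metrics, one round gives 2 + ε with coresets exponential in the dimension [13, 14]. For polynomial-time one-round algorithms in high-dimensional Euclidean space, the best published factor we know is 4. Dimension-free coresets are known for enclosing balls and farthest neighbors [1, 10, 19], and our geometric estimates are of the same kind. Recursing on spherical caps is an idea from data-dependent hashing [5].

## 2 PRELIMINARIES

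The space (U, d) is public, and machine i holds V_i ⊆ V ⊆ U. We write div(Q) for the least distance within Q, div_K(V) for its maximum over K-subsets of V, and r(V, C) = max_{v∈V} d(v, C). The threshold graph G_τ joins points of V at distance at most τ.

In a round of the *broadcast model*, all machines simultaneously post messages on a common board. Together, and including delimiters, these take at most B bits. After R rounds the output is computed from the board, and must be correct with probability at least 2/3. For general metrics a point takes O(log n) bits. For Euclidean inputs we count vectors and assume real arithmetic.

An MPC algorithm can be run in this model by posting all its messages, and then its output. Conversely, each round of our algorithms takes two MPC rounds through a central machine, which sends back only O(k/ε) points to each machine.

**Definition 1.** *An independent set M of G_τ is a λ-relaxed K-bounded MIS if |M| = K, or if |M| < K and r(V, M) ≤ λτ. For λ = 1 this is the K-bounded MIS of [20].*

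### 2.1 GMM and Thresholds

Put K = k for diversity and K = k + 1 for k-center, and assume |V| ≥ K. A *pair of gap λ* consists of sets Q, C ⊆ V with |Q| = K > |C| and r(V, C) ≤ λ·div(Q). By pigeonhole, div_K(V) ≤ 2r(V, C′) for every C′ ⊆ U with fewer than K points. So Q, respectively C, is a 2λ-approximation.

In the *coreset round*, machine i posts the first K points T_i chosen by GMM on V_i. Let r_i = div(T_i), or r_i = 0 if |V_i| < K. Let T_0 be the first K points of GMM on ⋃T_i, let r_0 = div(T_0), and put r = max_{i≥0} r_i.

**Lemma 2** (after [20, 22, 27]). *The coreset round gives a pair of gap 2, and r ≤ div_K(V) ≤ 4r. Given also λ-relaxed K-bounded MISs for O(1/ε) suitable thresholds τ ≥ r, we obtain a pair of gap λ(1+ε).*

*Proof.* Some T_i has K points and diversity r. Every point is within r of ⋃T_i, whose points are within r of the first K − 1 points of T_0. This proves the first claim.

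Let M_j be the set for τ_j = r(1+ε)^j, where j runs from 0 until τ_j ≥ 2r. If all M_j have K points, pair the last one with the cover of radius 2r. Otherwise take the least j with |M_j| < K. Pair M_j with M_{j−1}, or with the K-set of diversity r if j = 0. ∎

### 2.2 Sample and Prune

**Lemma 3** (after [23, 25]). *For R ≤ log n, a known independent set of at most K points can be extended to a K-bounded MIS in R rounds, posting O(K(n/K)^{1/R} log n) points per round w.h.p.*

*Proof.* In round a, post each undominated point with probability p_a = (K/n)^{1−a/R}. Extend the set greedily over the posted points, stopping at size K. As p_R = 1, the result is correct.

Consider a set of fewer than K points that leaves more than (K+2)ln(n)/p_a of the currently undominated points undominated. It dominates the sample with probability at most n^{−K−2}, and there are at most n^K such sets. Hence w.h.p. at most (K+2)ln(n)/p_a points remain, and a Chernoff bound limits the next sample. ∎

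Starting from the empty set, the first sample does not depend on τ, so it can be posted during the coreset round. Thus R rounds with B = Õ(mk + k(n/k)^{1/R}) give factor 2 + ε.

### 2.3 Message Compression

**Theorem 4** ([21]). *Let (X, Z) be finite random variables. Using shared randomness, a sender who holds X can send a prefix-free message of expected length O(1 + I(X; Z)), from which a receiver obtains a sample with the conditional law of Z given X.*

## 3 LOWER BOUNDS FOR k-CENTER AND k-DIVERSITY

The points of our instance are arranged in rows and in layers of rapidly decreasing size. A machine knows the row of its points but not their layers. Each round lets the machines peel off one layer, while a good solution needs points of the last one.

### 3.1 The Instance

Let L = R + 1. Let H be a graph whose vertices 1, …, h are called *rows*, where h ≥ L, m ≥ h and k ≥ 2h². For a large absolute constant c₁, assume

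$$k \le B \le \frac{k\,(n/k)^{1/R}}{c_1h^{20}}. \tag{1}$$

Put w = ⌊(n/(200h³k))^{1/R}⌋ and w′ = 200h². By (1),

$$w \ge (c_1/400)\,h^{17}B/k. \tag{2}$$

Fix a prime q with w < q ≤ 2w. Let λ_i = i + 2hi² and φ(ζ) = (ζ, ζ², ζ³). A *share* is an element of F_q³. Shares s, s′ belonging to rows i ≠ i′ *decode to* ζ ∈ F_q if s − s′ = (λ_i − λ_{i′})φ(ζ). There is at most one such ζ.

**Lemma 5.** *Arrange two, three or four shares of distinct rows in a cycle. If every consecutive pair decodes, then all these pairs decode to the same value.*

*Proof.* Let the rows be i_0, i_1, …, let the j-th pair decode to ζ_j, and put μ_j = λ_{i_j} − λ_{i_{j+1}}. Summing around the cycle gives Σ μ_j(1, φ(ζ_j)) = 0. The vectors (1, φ(ζ)) for at most four distinct ζ are linearly independent. So the μ_j with ζ_j = ζ_0 sum to zero.

Suppose these are not all the edges of the cycle. Then they form an arc, or two opposite edges of a 4-cycle. An arc sums to the difference of two distinct λ's, which is nonzero. Opposite edges give λ_{i_0} + λ_{i_2} = λ_{i_1} + λ_{i_3}, which holds over the integers since q > 6h³. Reducing modulo 2h gives i_0 + i_2 = i_1 + i_3, and then the sums of squares also agree. Thus {i_0, i_2} = {i_1, i_3}, a contradiction. ∎

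Consider the tree with leaves ℓ = (ℓ_1, …, ℓ_L) ∈ [w]^R × [w′]. Its inner nodes are the prefixes ℓ_{<a}, for 1 ≤ a ≤ L. A *table* assigns a share to each inner node.

Draw a uniform leaf z and independent uniform b_1, …, b_L ∈ F_q³, and call Y = (z, b) the *secret*. The table X_i of row i has the *planted* entries

$$X_i(z_{<a}) = b_a + \lambda_i\varphi(z_a), \qquad 1\le a\le L.$$

All other entries are independent and uniform. A single table is therefore uniform and independent of z.

A *label* is any triple (i, ℓ, s) of a row, a leaf, and a sequence s of L shares.

**Definition 6.** *Labels (i, ℓ, s) and (i′, ℓ′, s′) with i ≠ i′ match at level j ∈ [L+1] if the following hold:*

- *s_a and s′_a decode to some ζ_a for every a ≤ min(j, L);*
- *ℓ_a = ℓ′_a = ζ_a for every a < j;*
- *if j ≤ L, then ζ_j ∉ {ℓ_j, ℓ′_j}.*

*Distinct labels of one row are consistent if s_a = s′_a whenever ℓ_{<a} = ℓ′_{<a}.*

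We use two graphs on the set of all labels. For k-center, Γ_c joins labels that match at any level and whose rows are adjacent in H. For diversity, Γ_d keeps only those of these edges with level at most L, and also joins consistent labels. We call the latter *row edges*, and all other edges *cross edges*.

The space U consists of t disjoint copies of the chosen graph, where k/(4h²) ≤ t ≤ k. Its metric is the shortest-path distance, truncated at 5. It does not depend on the tables.

Each copy receives an independent secret and independent tables. Its *input points* are the labels (i, ℓ, s) with s_a = X_i(ℓ_{<a}) for all a. There are t·h·w^R·w′ ≤ n input points in total, and |U| ≤ nq^{3L} ≤ n^{13}. Each row gets ⌊m/h⌋ machines of its own, which split its points evenly in a fixed way.

The *layer* of an input point is the least a with ℓ_a ≠ z_a. If ℓ = z, its layer is L + 1 and we call it *hidden*. Other input points are *visible*. Within a copy, the following are immediate:

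- every row meets every layer;
- input points of one row are consistent;
- input points of layer j in different rows match at level j.

**Lemma 7.** *Let u be a hidden point, and let v be an input point of the same copy in another row. Suppose that v is visible if the graph is Γ_c, and hidden if it is Γ_d. Then d(u, v) ≥ 3, and d(u, v) ≥ 4 unless the two rows are adjacent in H.*

*Proof.* Take a path from u to v with at most three edges. If it leaves a row and returns to it, its rows are i, j, i, i′ or i, i′, j, i′. If it has two row edges, its remaining edge joins the rows of u and v. In both cases it has length 3 and those rows are adjacent in H. We show that no other path exists.

For any other path, we claim by induction on a ≤ L that every label on it has ℓ_a = z_a, and that the a-th shares of every cross edge decode to z_a. Assume this for all smaller a. Then every cross edge has level at least a, so its a-th shares decode. A row edge leaves the a-th share unchanged. The a-th shares of u and v are planted, so they decode to z_a. By Lemma 5, the a-th shares of every cross edge decode to z_a as well.

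It follows that either both ends of a cross edge have ℓ_a = z_a or neither does. In Γ_c, this equality spreads from u along the whole path. In Γ_d it spreads from both u and v, and reaches every label because there is at most one row edge. This proves the claim.

In Γ_c the claim makes v hidden. In Γ_d it shows that no cross edge of the path has level at most L. Both are contradictions. ∎

Call a copy *cracked* if the output contains at most h of its points, and one of them is hidden. The next lemma is proved in Section 4.

**Lemma 8.** *Under (1), an R-round algorithm cracks a uniformly random copy with probability at most 1/(20h).*

### 3.2 The Bounds

Lemma 8 has two consequences for an algorithm that succeeds with probability 2/3.

**(A)** For k-center, with probability at least 1/2 the output is correct and some copy contains at most 10k/t centers, none of them hidden, provided that 10k/t ≤ h. Indeed, a random copy has more centers than this with probability at most 1/10, and is cracked with probability at most 1/20.

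**(B)** Suppose correct outputs are independent k-sets of input points in the copies of Γ_d. Then with probability at least 1/2 the output is correct and has at least k/2 visible points. Indeed, a correct output has at most one point per row in each copy. So its hidden points number at most h times the number of cracked copies. By Markov's inequality, this product exceeds t/2 ≤ k/2 with probability at most 1/10.

**Theorem 9.** *There is an absolute constant c such that the following holds whenever m, k ≥ cR² and B ≥ k. An R-round algorithm that finds a k-bounded MIS, or approximates k-center or k-diversity within a factor less than 3, has*

$$B \ge \frac{k\,(n/k)^{1/R}}{c\,R^{20}}.$$

*Proof.* Let H be complete, with h = 40(L+1) + 1. If the bound fails for a large enough c, then (1) holds.

For k-center, take t = ⌊k/(2(L+1))⌋. Two points from different rows dominate a layer, so the optimum is at most 1. Since 10k/t < h, (A) gives an output of radius less than 3 in which some copy has no hidden center and has a row with no center. By Lemma 7, the hidden point of that row is at distance at least 3 from every center, a contradiction.

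For diversity, take t = ⌈k/h⌉. There are at least k hidden points, and their pairwise distances are at least 3. So a factor less than 3 forces an independent k-set of G_1. A k-bounded MIS of G_1 is also such a set, since no point dominates two hidden points. But each visible layer is a clique. An independent set thus has at most tL ≤ 2kL/h < k/2 visible points, contradicting (B). ∎

For diversity, the constant 3 is best possible, because one round and exponential time achieve it [24]. For efficient algorithms it rises to 4.

**Theorem 10.** *Fix R, δ > 0 and β, γ ∈ (0, 1), and let k = ⌈n^β⌉ and m = ⌈n^γ⌉. Unless NP = RP, no polynomial-time R-round algorithm with k ≤ B ≤ k(n/k)^{1/R}n^{−δ} approximates k-center or k-diversity within a factor less than 4.*

*Proof.* Set cover, and hence dominating set, is NP-hard to approximate within any constant [12]. So is independent set [6]. Given a large graph H on h vertices, let n be a sufficiently large fixed power of h. Then the assumptions of Section 3.1 hold. We can build U, sample the input and run the algorithm in time polynomial in h. We try every value κ ≤ h below.

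*k-center.* We may assume that H has no isolated vertex. Let κ be the least size of a set D containing a neighbor of every vertex. It is at most twice the domination number. Take t = ⌊k/((L+1)κ)⌋. Choosing one point for each copy, layer and row of D gives radius at most 1.

If h ≤ 20(L+1)κ, return all of H. Otherwise (A) gives, with probability at least 1/2, an output of radius at most 3 and a copy with at most 20(L+1)κ centers, all visible. Apply Lemma 7 to the hidden point of each row of this copy. It shows that the rows of these centers dominate H. We have approximated dominating set within 40(L+1).

*k-diversity.* Let κ be the independence number of H, and take t = ⌈k/κ⌉. By Lemma 7, the hidden points in the rows of a maximum independent set show that the optimum is at least 4. A correct output is therefore independent in G_1. By (B), with probability at least 1/2 some visible layer of some copy holds at least k/(2tL) ≥ κ/(4L) output points. Their rows are distinct and independent in H. We have approximated independent set within 4L.

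In both cases we can examine every copy and layer and verify the resulting solutions. Hence NP = RP. ∎

Combining the two theorems with Section 2.2 answers the opening question.

**Corollary 11.** *Let k = ⌈n^β⌉ and m = ⌈n^γ⌉, with fixed β, γ > 0 and β + γ < 1. Allow Õ(mk) bits per round, and let R₀ = ⌈(1−β)/γ⌉. For both problems, R₀ rounds give factor 2 + ε. With 1 ≤ R < R₀ rounds, no factor below 3 is possible, and the best polynomial-time factor is exactly 4 unless NP = RP.*

An MPC algorithm with Õ(mk) communication *per machine* has B = Õ(m²k). So for m, k ≥ c log² n, Theorem 9 shows that it needs Ω(log(n/k)/log m) rounds to find a k-bounded MIS or to beat factor 3.

## 4 HIDING THE LAST LAYER

We first treat a single copy, with one player per row. Player i holds X_i.

**Lemma 12.** *Consider a deterministic R-round protocol that is defined on all tuples of tables, posts Λ bits in total, and outputs a list of at most h numbers. The list contains z_L with probability at most*

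$$e\,h/w' + e\,Rh(h+1)\sqrt{\Lambda/w}.$$

*Proof.* Let Π_a be the board after round a. For a board π, let A_i(π) be the set of tables with which player i would post each of its messages in π, given the preceding rounds. Let f_i^a(π) be the probability that a uniform table lies in A_i(π), conditioned on having the first a planted entries of row i. This is a function of Y. Given Y the tables are independent, so π has probability ∏_i f_i^L(π).

Say that player i is *exposed* after round a if

$$f_i^L(\Pi_a) > (1+1/h)\,f_i^a(\Pi_a).$$

Nobody is exposed after round 0. Fix i and 1 ≤ a ≤ R. Let E be the event that nobody is exposed after round a − 1, but i is exposed after round a. It is determined by Y, Π_{a−1} and the a-th message of player i.

Consider a hybrid experiment in which X_i is unchanged, but the other tables have only their first a − 1 entries planted. In the probability of each outcome in E, this replaces f_j^L(Π_{a−1}) by f_j^{a−1}(Π_{a−1}) for every j ≠ i. Since (1+1/h)^h ≤ e, the true probability of E is at most e times its hybrid probability.

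In the hybrid, condition on z_{<a}, on b_1, …, b_{a−1}, on the other tables, and on X_i(z_{<a}). Now X_i is uniform subject to its first a planted entries, and (z_a, …, z_L) is uniform and independent of X_i. The board Π_a is a function of X_i, and its fibers are the sets A_i(π).

Let W = (X_i(z_{<a+1}), …, X_i(z_{<L})). The node z_{<a} has w children, and W is determined by z and the entries in the subtree of child z_a. The entries of the w subtrees are independent, so their mutual informations with Π_a sum to at most Λ. Therefore I(W; Π_a | z) ≤ Λ/w.

Given z, the quotient f_i^L/f_i^a is the ratio between the joint law of (W, Π_a) and the product of its marginals. Where this ratio exceeds 1 + 1/h, the two laws differ by more than a 1/(h+1) fraction of the joint law. So the probability of exposure is at most h + 1 times their total variation distance. By Pinsker's inequality and concavity, this is at most (h+1)√(Λ/w) on average.

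Summing over i and a, somebody is exposed at some time with probability at most eRh(h+1)√(Λ/w).

Finally, consider outcomes (Y, Π_R) in which nobody is exposed after round R. Each has at most e times its probability in the experiment where all tables have only their first R entries planted. In that experiment z_L is independent of the board, and lies in the list with probability at most h/w′. ∎

It remains to show that an average copy receives only about B/t bits of each round.

*Proof of Lemma 8.* Fix the algorithm's coins, merge the machines of each row into one player, and let Π be the final board. Write X^x and Y^x for the tables and the secret of copy x, and Y^{−x} for the other secrets. Given all secrets, the X^x are independent. So their conditional mutual informations with Π sum to at most RB. One secret has entropy at most 4L log q. Hence J_x = I(Π; X^x | Y^{−x}) has average at most RB/t + 4L log q.

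Players who hold a single copy now proceed as follows. They publicly draw a uniform x and the secrets Y^{−x}. They place their input in copy x, privately draw their own tables for the other copies, and run the algorithm. If the output has at most h points in copy x, they list the last leaf coordinates of these points. The list contains z_L whenever copy x is cracked.

Condition on the public choices and the earlier rounds. The private draws are independent, and a board constrains each player separately. So given X^x, the messages of the next round are independent, and the law of the i-th depends only on X_i^x. By the chain rule, its mutual information with X_i^x is at most J_x on average.

We can therefore replace each message by its encoding from Theorem 4, using fresh shared randomness, without changing the joint law of z and the list. Where a conditional law is undefined, the player posts a default message. The expected total length is

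$$\bar\ell = O\big(hR\,(1+RB/t+L\log q)\big)=O\big(h^3(B/t+\log q)\big).$$

Cut or pad every message to ⌈60h·ℓ̄⌉ bits. By Markov's inequality, this affects the list with probability at most 1/(60h). After all coins are fixed, Lemma 12 applies with Λ = O(h⁶(B/t + log q)).

Its first term is e/(200h) < 1/(60h). Its second term is at most 1/(60h) once w exceeds a constant multiple of h^{14}(B/t + log q). This follows from (2) for large c₁, because B/t ≤ 4h²B/k and q ≤ 2w. The three errors add up to at most 1/(20h). ∎

## 5 FINDING RELAXED k-BOUNDED MIS IN EUCLIDEAN SPACE

Every finite graph is a Euclidean threshold graph: if it has ν vertices and adjacency matrix A, take vectors with Gram matrix Id + A/ν. So the MIS bound of Theorem 9 persists in Euclidean space. We show that it disappears under a (1+ε)-relaxation.

A *piece* (A, c, ρ) is a set A of input points lying within distance ρ of a vector c. Fix a unit σ > 0 and an accuracy δ ∈ (0, 1). Put g = ⌈2/δ²⌉ and N = Kg. Algorithm 1 partitions a piece with ρ ≤ σ into *cells*. A cell is a piece together with a set P of input points, called its *witnesses*.

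**Algorithm 1** Split(A, c, ρ)

1. Let P = ∅.
2. While |P| < N and A ≠ ∅:
   - Move the point p ∈ A farthest from c into P.
   - Output the cell ({p}, p, 0), with p as its only witness.
   - Remove the cap A_p = {v ∈ A : ⟨v−c, p−c⟩ > σ²/g} from A.
   - If A_p ≠ ∅, call Split(A_p, c + (p−c)/g, √(ρ² − σ²/g²)).
3. If A ≠ ∅, output the cell (A, c, max_{v∈A}‖v−c‖), with witnesses P.

**Lemma 13.** *Algorithm 1 runs in polynomial time and produces (K/δ)^{O(1/δ⁴)} cells and witnesses. For every cell (A, c, ρ) and every set Z of at most K vectors, some witness p of the cell satisfies*

$$\|p-y\|^2 \ge \rho^2+(1-\delta)\|y-c\|^2-\delta\sigma^2\qquad\text{for all } y\in Z. \tag{3}$$

*Proof.* Scale so that σ = 1. For v ∈ A_p we have

$$\|v-c-(p-c)/g\|^2<\rho^2-2/g^2+1/g^2.$$

So the recursive calls receive valid pieces, and the recursion has depth at most g². Each call creates at most N witnesses and N further calls, which gives the count. Every call uses up an input point, which bounds the time.

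Inequality (3) is trivial for the cells of step 2. For a cell of step 3, the N vectors p − c have norms in [ρ, 1] and pairwise inner products at most 1/g. The mean of any g of them has squared norm less than 2/g ≤ δ². Hence, for each y, fewer than g witnesses satisfy ⟨p−c, y−c⟩ > δ‖y−c‖. As N = Kg, some witness satisfies this for no y ∈ Z. For that witness,

$$\|p-y\|^2\ge\rho^2+\|y-c\|^2-2\delta\|y-c\|,$$

and (3) follows from 2‖y−c‖ ≤ 1 + ‖y−c‖². ∎

Thus any small set that covers the witnesses of a cell must come close to its center. What it fails to cover then fits in a smaller ball. Algorithm 2 repeats this step for a threshold τ ≥ r and ε ≤ 1, with σ = τ and δ = ε/3.

**Algorithm 2** Euclidean Relaxed K-Bounded MIS

1. Let M = ∅. Machine i divides V_i into at most K pieces of radius τ, centered at the points of T_i.
2. Repeat ⌈8/ε²⌉ times:
   - Each machine splits its pieces into cells and posts all witnesses.
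   - Extend M greedily in G_τ over the posted points. If |M| reaches K, return M.
   - For each cell (A, c, ρ), let y ∈ M be closest to c, and let A′ = {v ∈ A : ‖v−y‖ > (1+ε)τ}.
   - The new pieces are the triples (A′, c + (ε/4)(c−y), √(ρ² − ε²τ²/8)) with A′ ≠ ∅.
3. Return M.

**Theorem 14.** *In Euclidean space of any dimension, k-center and k-diversity have deterministic polynomial-time (2+ε)-approximations that take O(1/ε²) rounds, with each machine posting (k/ε)^{O(1/ε⁴)} points. For fixed ε and m ≥ 2, a randomized version takes O(1 + log k/log m) rounds and posts O(mk log(mk)) points per round in total.*

*Proof.* Scale so that τ = 1, and consider an iteration that ends with |M| < K. Every witness is then within distance 1 of M. Applying (3) with Z = M gives, for every cell,

$$\rho^2+\|y-c\|^2\le\frac{1+\delta}{1-\delta}\le 1+\varepsilon.$$

Let v ∈ A′. Expanding ‖v−y‖² > 1 + 2ε around c gives ⟨v−c, c−y⟩ > ε/2. Since ‖c−y‖² ≤ 2,

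$$\Big\|v-c-\frac{\varepsilon}{4}(c-y)\Big\|^2<\rho^2-\frac{\varepsilon^2}{4}+\frac{\varepsilon^2}{8}.$$

So the new pieces are valid, and squared radii fall by at least ε²/8 per iteration. No piece is left at the end. Every discarded point is within 1 + ε of M, so M is a (1+ε)-relaxed K-bounded MIS.

Over all iterations, the calls to Split on one machine form a forest with at most K roots. A call has at most N + 1 children, namely its caps and one new piece. Each child has squared radius smaller by at least 1/g². The machine therefore posts at most K(N+1)^{g²+2} points. Running all thresholds of Lemma 2 in parallel, and rescaling ε, proves the first statement.

For the second, keep the witnesses on their machines and extend M over them by Lemma 3. There are at most n′ = m(k/ε)^{O(1/ε⁴)} of them. So each iteration needs ⌈log n′/log m⌉ rounds of O(mk log n′) points. ∎

## 6 OTHER APPLICATIONS

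### 6.1 One-Round Euclidean Algorithms

**Theorem 15.** *In Euclidean space of any dimension, suppose each machine may post (k/ε)^{O(1/ε⁴)} vectors in a single round. Then a deterministic polynomial-time algorithm achieves factor √6 + ε for k-diversity and 2√2 + ε for k-center. If centers may be arbitrary vectors, it achieves √5 + ε for k-center.*

*Proof.* Let δ be a small constant multiple of ε. Machine i divides V_i into pieces of radius r_i around T_i, and splits them with σ = r_i ≤ div_K(V). If r_i = 0, it uses one-point cells. Along with T_i, it posts the center, radius, witnesses and one member of every cell. For both problems we scan the cells by decreasing radius, as in Plesník's algorithm for weighted centers [28].

*k-center.* Let r° be the optimum with arbitrary centers. It is at most the optimum with centers in V, and r_i ≤ r ≤ 2r°. Apply (3) to an optimal set of centers. Since these centers cover the witnesses, every cell has an optimal center o with

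$$\rho^2+\|o-c\|^2\le\tau_0^2,\qquad\text{where }\tau_0=r^\circ\sqrt{(1+4\delta)/(1-\delta)}.$$

For a guess τ that is at least every cell radius, give each cell the slack a = √(τ² − ρ²). Select a cell if ‖c−c′‖ > a + a′ for every cell selected earlier, with center c′ and slack a′. Accept τ if at most k cells are selected.

If τ ≥ τ₀, no two selected cells share an optimal center, so τ is accepted. The least accepted guess of the form (r/2)(1+δ)^j, j ≥ 0, is thus at most (1+δ)τ₀.

Every cell has a selected cell with a′ ≤ a and ‖c−c′‖ ≤ a + a′. Its points lie within ρ + 2a ≤ √5·τ of c′. They also lie within (ρ + a) + (a′ + ρ′) ≤ 2√2·τ of the posted member of the selected cell.

*k-diversity.* Let D = div_k(V). For a guess τ, select the current cell as long as ‖c−c′‖² + 2ρ² > τ² for all earlier selections c′. A cell may be selected repeatedly. Stop and accept τ after k selections.

If τ is not accepted, every cell has a selected center with ‖c−c′‖² + 2ρ² ≤ τ². By Cauchy–Schwarz, its points lie within √(3/2)·τ of c′. Fewer than k centers are selected, so D ≤ √6·τ. As r ≤ D ≤ 4r, the largest accepted guess of the form (r/3)(1+δ)^j ≤ 2r is at least D/(√6(1+δ)).

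For this guess, let c_1, …, c_k be the selected centers in order, with radii ρ_1 ≥ … ≥ ρ_k. Choose a witness p_j of the j-th cell by (3), with Z = {p_1, …, p_{j−1}, c_{j+1}, …, c_k}. For i < j, two applications of (3) give

$$\|p_j-p_i\|^2\ge(1-\delta)^2\big(\rho_j^2+\rho_i^2+\|c_i-c_j\|^2\big)-2\delta D^2>(1-\delta)^2\tau^2-2\delta D^2.$$

So the points p_j have diversity at least D/(√6 + O(δ)). ∎

### 6.2 Tight Bounds for k-Supplier

In the k-supplier problem, the input consists of customers and suppliers. We choose k suppliers so as to cover the customers with the least radius.

**Theorem 16.** *In the setting of Corollary 11, k-supplier can be approximated within 5 in two rounds, and within 3 + ε in R₀ + 1 rounds. Unless NP = RP, no polynomial-time algorithm with fewer than R₀ rounds achieves a factor below 5.*

*Proof.* As in [20, 22], compute a pair (Q, C) of gap λ on the customers, with K = k + 1. Use one more round to find the nearest supplier to each point of C. Since div(Q) is at most twice the optimum, the factor is 2λ + 1. Lemmas 2 and 3 now give both upper bounds.

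For the lower bound, use Γ_c with H the bipartite incidence graph of a set cover instance. Input points in element rows are customers, and those in set rows are suppliers. If κ sets form a cover and t = ⌊k/((L+1)κ)⌋, the optimum is 1.

All customer–supplier distances are odd, so a radius below 5 is at most 3. As in Theorem 10, either h ≤ 20(L+1)κ, or (A) and Lemma 7 give a copy whose chosen suppliers lie in at most 20(L+1)κ rows that cover all elements. This approximates set cover within a constant, which is NP-hard [12]. ∎

## 7 CONCLUSION

In general metrics, and with the communication of a coreset, the one-round 4-approximation cannot be improved in polynomial time until there are enough rounds to reach 2 + ε, unless NP = RP. The assumption in [20] that the number of machines is polynomial in n is therefore needed for a constant round count. In Euclidean space it is enough for m to be polynomial in k.

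Two questions remain. We do not know whether the factor 4 for k-center holds without a complexity assumption. We also make no claim that the Euclidean bounds are tight: the exponent O(1/ε⁴), the O(1/ε²) rounds and the one-round constants may all be improvable.
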